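# Optimal Time Complexity of the Hypervolume Indicator Gradient for Four Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient of the hypervolume indicator tells how to move all $\mu$ points of a Pareto front approximation at once so that the dominated volume grows fastest. Emmerich and Deutz showed that, for a $d$-dimensional search space, it can be computed from the objective vectors and their Jacobian matrices in time $\Theta(\mu d+\mu\log\mu)$ for two and three objectives, and in time $\mathcal O(\mu d+\mu^2)$ for four. For the four-objective indicator itself, the best published bound is $\mathcal O(\mu^{4/3}\,\mathrm{polylog}\,\mu)$.

We compute the four-objective gradient, at points of differentiability, in expected time $\mathcal O(\mu d+\mu\log\mu)$ on a real RAM with logarithmic-size words, and we show that this is optimal. The output is always exact, and the bound holds in the worst case for the number of operations on real numbers. A deterministic version takes time $\mathcal O(\mu d+\mu\log\mu\log\log\mu)$. Without the term $\mu d$, the same upper bounds hold for the four-dimensional hypervolume indicator.

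**Keywords:** Hypervolume Indicator, Set Gradient, Computational Complexity, Dimension Sweep, Amortized Analysis.

## 1 Introduction

A gradient method evaluates a gradient in every step, both to choose a direction and to decide whether to stop. In set-oriented multi-objective optimization, the variable is a collection of $\mu$ decision vectors in $\mathbb R^d$. A standard function to maximize is the hypervolume indicator, the volume that their objective vectors dominate. The cost of its gradient limits the size of the sets that can be handled.

Emmerich and Deutz [1] determined this cost for $m=2$ and $m=3$ objectives. For $m=4$ they obtained a bound quadratic in $\mu$. Their method inserts three-dimensional boxes one at a time and records the volume that each adds. A single insertion can replace linearly many vertices of the boundary of the union, and this can happen linearly many times. This leads to three questions:

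- Is there a description of the union that determines its volume and changes little under insertions?
- Can this description be updated in logarithmic amortized time when the insertions are known in advance?
- Does the bound $\Theta(\mu d+\mu\log\mu)$ extend to four objectives?

We answer all three positively, the last one for expected running time and for the worst-case number of real operations (Theorem 2).

The union will be described by three families of sorted lists. An insertion cuts pieces out of some lists and concatenates them. Almost all pieces line up in chains that alternate between two families. We store the lists so that a whole chain is processed in logarithmic amortized time, however many pieces it has.

Section 3 fixes the setting and Section 4 develops the geometry. Section 5 contains the algorithm and the complexity theorem. Section 6 draws consequences for the indicator and its second derivatives.

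## 2 Related Work

The hypervolume gradient was introduced by Emmerich, Deutz and Beume [2]. Its reduction to volume increments in one dimension less, which we use, is from [1]. For the indicator, Beume et al. [3] proved an $\Omega(\mu\log\mu)$ lower bound and matched it for $m=3$. For $m=4$, the sweeps of Guerreiro et al. [4,5] take quadratic time. Up to logarithmic factors, Yıldız and Suri [6] reached $\mu^{3/2}$ and Chan [7] reached $\mu^{4/3}$; see the survey [8]. A report of December 2026 [9, Table 1] lists the gap between $\mu\log\mu$ and Chan's bound as open. Reverse-mode differentiation [10] turns an arithmetic computation of a function into one of its gradient, so Chan's bound is also the appropriate benchmark for the gradient. Dallant and Iacono [11] give lower bounds for online volume updates in three dimensions. Our update bound is amortized and uses the whole insertion sequence in advance.

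The geometry below has classical sources. The parent pointers of Section 4 form the Schnyder wood of an orthogonal surface [12,13]. Our corners are the local bounds of multi-objective optimization [14]. The volume formula regroups inclusion–exclusion over the Scarf complex [15].

The amortization borrows from mergeable dictionaries. Farach and Thorup [16] used logarithms of gaps as a potential. Iacono and Özkan [17] saved a logarithmic factor by biasing the search structure according to these gaps, and Karczmarz [18] used binary tries for the same problem. One half of our analysis runs their merging argument backwards. The other half telescopes, as in the dynamic trees of Sleator and Tarjan [19]. The rotations are those of treaps [20]. A related logarithmic amortized bound is known for insertions into a Cartesian tree [21]. What is new here is the chain decomposition of an insertion and a list representation to which both arguments apply at once.

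We use two published algorithms as subroutines.

- **Van Emde Boas trees** [22] support insertion, deletion, predecessor and successor in $\{0,\dots,n\}$ in time $\mathcal O(\log\log n)$.
- **Offline dominance reporting** (Chan, Larsen and Pătraşcu [23]). Given $n$ input points and $n$ query points in four dimensions, all $K$ pairs in which the input point is coordinatewise at least the query point can be reported in expected time $\mathcal O(n\log n+K)$ on the word RAM.

## 3 Formal Setting

### 3.1 The Two Gradient Fields

All objectives are maximized. Let $\mathbf Y$ be the concatenation of $\mathbf y^{(1)},\dots,\mathbf y^{(\mu)}\in\mathbb R^4$, and let $\mathbf r$ be the reference point. The hypervolume indicator is

$$\mathcal H(\mathbf Y)=\operatorname{vol}\Big(\bigcup_i[\mathbf r,\mathbf y^{(i)}]\Big),$$

where a box is empty unless $\mathbf y^{(i)}\ge\mathbf r$. For $\mathbf f:\mathbb R^d\to\mathbb R^4$ and $\mathbf X=(\mathbf x^{(1)},\dots,\mathbf x^{(\mu)})$, let $\mathbf F(\mathbf X)$ be the concatenation of the $\mathbf f(\mathbf x^{(i)})$, and let $\mathcal H_{\mathbf F}=\mathcal H\circ\mathbf F$. If $\mathbf f$ is differentiable at every $\mathbf x^{(i)}$ and $\mathcal H$ is differentiable at $\mathbf F(\mathbf X)$, then, as in [1, Theorem 3],

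$$\frac{\partial\mathcal H_{\mathbf F}}{\partial x^{(i)}_j}(\mathbf X)=\sum_{k=1}^4\frac{\partial\mathcal H}{\partial y^{(i)}_k}(\mathbf F(\mathbf X))\,\frac{\partial f_k}{\partial x_j}(\mathbf x^{(i)}).\tag{1}$$

Given $\nabla\mathcal H$, this takes time $\mathcal O(\mu d)$.

Our machine performs arithmetic and comparisons on reals at unit cost. It also has the usual operations on integer words of $\Theta(\log\mu)$ bits, and random bits. Reals are never rounded to integers.

### 3.2 Reduction to a Sequence of Insertions

Translate so that $\mathbf r=0$. A subvector with a non-positive coordinate covers no volume, and its left partial derivatives vanish. We output zeros for it and discard it. Let $n\le\mu$ points remain.

From now on $x(p),y(p),z(p),t(p)$ denote the four objective coordinates of a point $p$. We sort the points in each coordinate, break ties by index, and assign ranks $1,\dots,n$. *Comparisons between points refer to ranks. Areas, volumes and products refer to the real values.* A point *dominates* another if it exceeds it in every coordinate under consideration.

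Insert the boxes $[0,x(p)]\times[0,y(p)]\times[0,z(p)]$ in order of decreasing $t$. Let $\operatorname{inc}(p)$ be the volume that the box of $p$ adds to the union.

**Proposition 1** (cf. [1, Theorem 1]). *The number $\operatorname{inc}(p)$ lies between the two one-sided partial derivatives of $\mathcal H$ with respect to $t(p)$. Moreover, $\mathcal H=\sum_p t(p)\operatorname{inc}(p)$.*

*Proof.* The cross-section of the four-dimensional union at height $u>0$ consists of the boxes of the points with $t$-value at least $u$. Its volume is the sum of their increments, and integration gives the formula.

The right derivative is the volume that $p$ adds to the points of strictly larger $t$-value. The left derivative is the volume that it adds to all other points of larger or equal $t$-value. The set of points inserted before $p$ lies between these two sets. □

A point dominated in four dimensions has increment zero and affects no other increment, so it can be skipped. Then no inserted point is dominated in $(x,y,z)$ by an earlier one. It remains to follow the volume through such a sequence, once for each choice of the sweep coordinate.

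## 4 The Structure of the Dominated Set

Everything in this section is three-dimensional. All geometric statements remain true when the coordinates are permuted, and we give one version of each.

### 4.1 Parents, Lists and Corners

Let $S$ be the current set of non-dominated points. Let $S^+$ be $S$ together with three sentinels of ranks

$$s_x=(0,n+1,n+1),\qquad s_y=(n+1,0,n+1),\qquad s_z=(n+1,n+1,0).$$

Rank $0$ has real value $0$.

**Definition 1.** Let $a$ be a point of $S$ or the next point to be inserted. Its *$z$-parent* $\pi_z(a)$ is the point with largest $z$ among the points of $S^+$ that exceed $a$ in $x$ and $y$. For $h\in S\cup\{s_z\}$, the *$z$-list* with *owner* $h$ is

$$\Lambda_z(h)=\{a\in S:\pi_z(a)=h\}.$$

Since $a$ is non-dominated, $z(\pi_z(a))<z(a)$. Hence no member of $\Lambda_z(h)$ exceeds another in both $x$ and $y$, as it would be a better parent than $h$. We order the list by increasing $x$, which is decreasing $y$, and call $x$ its *key*. Cyclically, $x$-lists have key $y$ and $y$-lists have key $z$.

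If $\Lambda_z(h)=(a_1,\dots,a_s)$, the *extended list* has the additional entries $a_0=\pi_x(h)$ and $a_{s+1}=\pi_y(h)$. For the sentinel we put $\pi_x(s_z)=s_x$ and $\pi_y(s_z)=s_y$.

**Definition 2.** A triple $(a,b,c)$ of points of $S^+$ is a *corner* if, among the three, $a$ has the strictly smallest $x$, $b$ the strictly smallest $y$ and $c$ the strictly smallest $z$, and no point of $S^+$ dominates $(x(a),y(b),z(c))$.

For a corner with $a\in S$,

$$z(a)<z(b)\ \Longrightarrow\ \pi_y(a)=b.\tag{2}$$

Indeed, $b$ exceeds $a$ in $x$ and $z$, and any such point with larger $y$ would dominate $(x(a),y(b),z(c))$.

**Lemma 1.** *Let $a_0,\dots,a_{s+1}$ be the extended $z$-list of $h\in S\cup\{s_z\}$. For $q\in S^+$ with $z(q)>z(h)$, put*

$$\hat q=\big(\min\{x(q),x(h)\},\ \min\{y(q),y(h)\}\big).$$

*(a) The maximal points among the $\hat q$, in order of increasing $x$, are $\hat a_0,\dots,\hat a_{s+1}$.*

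*(b) The corners with third entry $h$ are exactly the triples $(a_i,a_{i+1},h)$, $0\le i\le s$.*

*Proof.* (a) Let $h\in S$. No such $q$ exceeds $h$ in both $x$ and $y$. Those that exceed it in $y$ give the single maximum $\hat a_0$, and those that exceed it in $x$ give $\hat a_{s+1}$. For any remaining $q$, the point $\hat q$ is maximal exactly when no point with larger $z$ than $h$ exceeds $q$ in $x$ and $y$. This says that $\pi_z(q)=h$. For $h=s_z$, the other two sentinels give the extreme maxima and the last argument covers $S$.

(b) The triple $(a,b,h)$ is a corner exactly when the following hold: $\hat a$ and $\hat b$ are defined, the open upper right quadrant with apex $(x(a),y(b))$ contains no $\hat q$, and $\hat a$ and $\hat b$ lie on its vertical and horizontal side, respectively, away from the apex. Since ranks below $n+1$ are distinct, this says that $\hat a,\hat b$ are consecutive maxima. □

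Two consecutive members of a list, not counting the two additional entries, form a *link*. If $a,b$ form a link of a $z$-list and $z(a)>z(b)$, then $a$ exceeds $b$ in exactly one of $x,y$. That coordinate is the *axis* of the link.

**Lemma 2.** *Let $a,b$ form a link of a $z$-list, with $z(a)>z(b)$ and axis $y$. Then $b$ is the member of $\Lambda_x(a)$ with largest $y$, and $\Lambda_y(b)$ is empty.*

*Proof.* Let $h$ be the owner. By Lemma 1, $(a,b,h)$ is a corner, and (2) gives $\pi_x(b)=a$. Apply Lemma 1(b) in the other two coordinates. In the extended $x$-list of $a$, the point $b$ is followed by $h=\pi_z(a)$, which is the last entry. In the extended $y$-list of $b$, the first entry $h=\pi_z(b)$ is followed by the last entry $a=\pi_x(b)$. □

### 4.2 A Formula for the Volume

The *area* of a $z$-list $(a_1,\dots,a_s)$ is the area of the union of the rectangles $[0,x(a_i)]\times[0,y(a_i)]$, that is,

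$$\operatorname{area}=\sum_{i=1}^s x(a_i)y(a_i)-\sum_{i=1}^{s-1}x(a_i)y(a_{i+1}).\tag{3}$$

Call $(a,b,c)\in S^3$ *cyclic* if one of the following holds:

- $b,c,a$ are the first members of $\Lambda_z(c),\Lambda_x(a),\Lambda_y(b)$, respectively;
- $a,b,c$ are the last members of $\Lambda_z(c),\Lambda_x(a),\Lambda_y(b)$, respectively.

Each list takes part in at most two cyclic triples. They are found in constant time from pointers to the ends of the lists.

**Proposition 2.** *The volume dominated by $S$ is*

$$\sum_{h\in S}\Big(x(h)y(h)z(h)-\sum_{k\in\{x,y,z\}}k(h)\operatorname{area}\Lambda_k(h)\Big)+\sum_{(a,b,c)\text{ cyclic}}x(a)y(b)z(c).\tag{4}$$

*Proof.* The volume is the sum over $h\in S$ of $z(h)$ times the area of the visible part of the top face of its box. By Lemma 1(a), this area is

$$x(h)y(h)-x(a_0)y(h)-x(h)y(a_{s+1})-\sum_{i=1}^s x(a_i)y(a_i)+\sum_{i=0}^s x(a_i)y(a_{i+1}).$$

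Multiply by $z(h)$ and sum over $h$. The negative terms give, once for every $a\in S$ and every coordinate $k$, the product of the coordinates of $a$ with $k(a)$ replaced by $k(\pi_k(a))$. By Lemma 1(b), the last sum gives $x(a)y(b)z(c)$ once for every corner. In both cases, products that involve a sentinel are zero.

Consider a corner of three points of $S$. By (2), in each of its three pairs one point is the parent of the other, in the coordinate that the parent supplies to the corner. There are two cases. If one point is the parent of both others, these two form a link in its list. Otherwise the parent relations form a cycle, and the triple is cyclic by Lemma 1(b). Conversely, the same lemma shows that every link with owner in $S$ and every cyclic triple gives one such corner. Collecting the terms of each list by (3) yields (4). □

### 4.3 The Effect of an Insertion

Let $p$ be inserted. The points of $S$ that $p$ dominates are *dead*, and $D$ denotes their set. A surviving point $a$ changes its $z$-parent exactly when

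$$x(a)<x(p),\qquad y(a)<y(p),\qquad z(\pi_z(a))<z(p).$$

Its new parent is then $p$. This includes the case in which the old parent is dead. We call such a point *$z$-moved*. It satisfies $z(a)>z(p)$, so a point is moved in at most one coordinate. The new list $\Lambda_z(p)$ consists of the $z$-moved points. Other lists, and parents, refer to the state before the insertion unless stated otherwise.

A *run* is a maximal sequence of consecutive $z$-moved members of a $z$-list, and likewise for $x$ and $y$. On each side, a run meets the end of its list, a dead point, or a surviving point $b$ that is not $z$-moved. In the last case the link to $b$ is a *cut*. The cut is *proper* if $z(b)<z(p)$. A run is *regular* if it has the end of the list on one side and a proper cut on the other. Its *axis* is the axis of that cut.

Let $w$ be the number of runs that are whole lists, and put $\kappa=1+|D|+w$.

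**Lemma 3.**

*(a) The members of a run of a $z$-list are consecutive in $\Lambda_z(p)$.*

*(b) Let $R$ be a regular run of a $z$-list, with axis $y$ and cut $a,b$, where $a\in R$. Then $R$ lies at the end of its list with largest $y$. The list has no other run and no dead point. Both $b$ and the owner exceed $p$ in $x$. The point $b$ is $x$-moved and is the member of $\Lambda_x(a)$ with largest $y$.*

*(c) There are $\mathcal O(\kappa)$ irregular runs. The sum of $\kappa$ over all insertions is $\mathcal O(n)$.*

*Proof.* (a) Let $a,a'$ be consecutive in a run with owner $h$. A point between them in $\Lambda_z(p)$ would dominate $(x(a),y(a'),z(h))$, contrary to Lemma 1(b).

(b) Consider any cut $a,b$ in $\Lambda_z(h)$, with $a$ in the run. Since $z(h)<z(p)$ and $b$ is not $z$-moved, $b$ exceeds $p$ in $x$ or in $y$. It cannot do both, because it would then exceed $a$ in both. Suppose $x(b)>x(p)$, so that $y(b)<y(a)<y(p)$. If the cut is proper, then $z(b)<z(p)<z(a)$ and the axis is $y$. Symmetrically, a proper cut with $y(b)>y(p)$ has axis $x$.

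For the run $R$ we therefore have $x(b)>x(p)$. The owner and all members from $b$ onwards exceed $p$ in $x$, so these members are neither dead nor $z$-moved. Lemma 2 places $b$ in $\Lambda_x(a)$ as claimed. It is $x$-moved because $x(a)<x(p)$.

(c) Suppose that a cut with $x(b)>x(p)$ is not proper. Then $b$ exceeds $p$ in $x$ and $z$. Any other such point has smaller $y$, because $(a,b,h)$ is a corner. Thus $b=\pi_y(p)$. As $p$ has three parents, there are $\mathcal O(1)$ improper cuts.

If a run of $\Lambda_z(h)$ has two cuts, it is the only run of its list, and $h$ exceeds $p$ in $x$ and $y$. The point $\pi_z(p)$ exceeds the members of the run in $x$ and $y$, so $h=\pi_z(p)$. Hence there are at most three such runs. Every other irregular run is a whole list or is adjacent to a dead point.

Each point dies at most once. Each run counted by $w$ empties a list. An insertion adds members to at most six lists, namely those owned by $p$ and those that receive $p$. So the values $w$ sum to at most $6n$. □

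In Lemma 3(b), call the run that contains $b$ the *successor* of $R$. If the successor is regular, it again has axis $y$, since it lies at the end of its list with largest $y$. It determines $R$, because its owner $a$ lies in only one run. The $y$-coordinates decrease from a run to its successor.

The regular runs therefore split into maximal *chains* $R_1,\dots,R_s$, in which each run is followed by its successor. The successor $R_{s+1}$ of $R_s$ is irregular, so there are $\mathcal O(\kappa)$ chains.

A chain with axis $y$ alternates between $z$-lists and $x$-lists. Let $u_i$ and $v_i$ be the members of $R_i$ with largest and smallest $y$. Then $v_i,u_{i+1}$ is the cut of $R_i$, the point $v_i$ owns the list of $R_{i+1}$, and

$$y(u_1)\ge y(v_1)>y(u_2)\ge y(v_2)>\dots>y(u_{s+1}).\tag{5}$$

**Lemma 4.** *For $1\le i<s$, the points $v_i,u_{i+2}$ form a link with axis $y$ in one of the new lists of $p$.*

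*Proof.* Suppose that $R_i$ lies in a $z$-list; the other case follows by exchanging $x$ and $z$. Both points are $z$-moved. The cut of $R_{i+1}$ is a link of $\Lambda_x(v_i)$, so $(v_i,u_{i+2},v_{i+1})$ is a corner. Since $v_{i+1}$ is $x$-moved, $z(v_{i+1})<z(p)$. A point between $v_i$ and $u_{i+2}$ in $\Lambda_z(p)$ would therefore dominate $(x(v_i),y(u_{i+2}),z(v_{i+1}))$, which is impossible. Finally, $v_i=\pi_x(u_{i+2})$ exceeds $u_{i+2}$ in $y$ and $z$. □

*Example 1.* Let $q_1,\dots,q_6$ be the points

$$(1,8,9),\ (9,7,1),\ (2,6,8),\ (8,5,2),\ (3,4,7),\ (7,3,3),$$

and insert $p=(5,9,5)$. Then $q_1,q_3,q_5$ are $z$-moved and $q_2,q_4,q_6$ are $x$-moved. Each is a run by itself. The first five form a chain with axis $y$, and $q_6$ is the whole list $\Lambda_x(q_5)$. The five cuts $q_i,q_{i+1}$ give way to the four links $q_i,q_{i+2}$. Formula (4) gives $458-226=232$ before the insertion and $683-351=332$ after it.

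## 5 Efficient Computation

### 5.1 Computing Parents in Advance

Return briefly to four dimensions. The *$x$-neighbor* of $p$ is the point with largest $x$ among those that exceed $p$ in $y$, $z$ and $t$, if there is one. The other three neighbors are defined in the same way. A neighbor is never dominated, since a dominating point would be a better choice.

The neighbors supply all the advance information that the sweep needs.

- The point $p$ is dominated exactly when it has an $x$-neighbor that exceeds it in $x$.
- Otherwise, its $x$-, $y$- and $z$-neighbors are its parents at the moment of insertion. A missing neighbor stands for the sentinel.
- Its $t$-neighbor, if any, is the point at whose insertion it dies. This gives the sets $D$.

The next lemma combines a range tree of van Emde Boas trees, as in [24], with standard random sampling [25].

**Lemma 5.** *All neighbors can be computed from the ranks in expected time $\mathcal O(n\log n)$, or deterministically in time $\mathcal O(n\log n\log\log n)$.*

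*Proof.* Consider $x$-neighbors. Let $Q$ be a subset of the points and let $B\ge2$ be a power of two. We first find, for every $p$, the best candidate within $Q$.

Write the $t$-ranks in base $B$. For each digit position, group the points $p$ by their leading digits up to and including that position. Copy each $q\in Q$ into the fewer than $B$ groups that agree with $q$ before this position and have a smaller digit at it. Then $t(q)>t(p)$ exactly when $q$ is copied into the group of $p$ for some position. Distributing the points in order of decreasing $z$ produces all groups in that order.

Scan each group. Keep the $(x,y)$-maxima of the copies seen so far in a van Emde Boas tree keyed by $y$. The best candidate for $p$ is the successor of $y(p)$. Each copy is inserted and deleted at most once, and one tree is emptied and reused for all groups. The total time is

$$\mathcal O\big((n+B|Q|)\log_B n\,\log\log n\big).$$

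Taking $B=2$ and all points as $Q$ gives the deterministic bound.

Now take $B=\Theta(\log n)$ and put each point into $Q$ independently with probability $1/B$. The expected time so far is $\mathcal O(n\log n)$. Let $\xi(p)$ be the $x$-rank of the best candidate for $p$ in $Q$, or $0$ if there is none. Use [23] to report, for every $p$, all points that are coordinatewise at least $(\xi(p),y(p)+1,z(p)+1,t(p)+1)$. These are the candidates for $p$, in order of decreasing $x$, up to the first sampled one. They include the neighbor if it exists, and their expected number is at most $B$. So the expected output size is $\mathcal O(n\log n)$. □

This is the only step that uses randomness.

### 5.2 Representation of the Lists

Let $L=\lceil\log_2(n+2)\rceil$. The *level* $\ell_k(a,b)\in\{1,\dots,L\}$ is the position of the highest bit in which the $k$-ranks of $a$ and $b$ differ. A table gives it in constant time. If $k(a_0)<\dots<k(a_s)$, then

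$$\ell_k(a_0,a_s)=\max_i\ell_k(a_{i-1},a_i),\quad\text{and the maximum is attained exactly once.}\tag{6}$$

This holds because the highest bit that changes along the sequence changes only once.

A nonempty list $a_1,\dots,a_s$ with key $k$ has *gaps* $g_0,\dots,g_s$. The *inner* gap $g_i$, $0<i<s$, lies between $a_i$ and $a_{i+1}$ and has *priority* $\ell_k(a_i,a_{i+1})$. The left and right *outer* gaps $g_0,g_s$ have adjustable priorities in $\{1,\dots,L\}$.

We store the gaps in symmetric order in a binary tree with parent pointers, in which no node has larger priority than its parent. By (6), an inner gap has strictly larger priority than every inner gap below it. Hence:

> (∗) A downward path whose priorities lie in an interval of length $\delta$ has at most $\delta+3$ nodes.

In particular, the height is $\mathcal O(L)$. A list can thus be searched in time $\mathcal O(L)$ by either of its two monotone coordinates.

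Members and adjacent gaps point to each other. The outer gaps point to a header that holds the owner, the area and the two ends. Each node records whether its subtree contains $g_0$ and whether it contains $g_s$. Let $A(g_i)$ be the area of $(a_1,\dots,a_i)$. Each non-root node stores the difference between its $A$-value and that of its tree parent. A rotation updates all these data in constant time. Detached parts of lists are stored in the same way.

**Lemma 6.** *Let $R$ be an initial or final part of a list, bounded by an outer gap $g$ and a gap $e$. Suppose that the priorities of $g$ and $e$ lie in $[M-\delta,M]$, and that all priorities between them are at most $M$. Each of the following takes time $\mathcal O(1+\delta)$:*

*(a) walking from $e$ to $g$;*

*(b) splitting the list at $e$, if $e$ is inner, so that both new outer gaps get the priority of $e$;*

*(c) conversely, joining $R$ to the other part, when the two touching outer gaps have the priority of the gap $e$ that replaces them.*

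*Changing the priority of an outer gap by at most $\delta$ also takes time $\mathcal O(1+\delta)$.*

*Proof.* (a) Climb from $e$ to the first node whose subtree contains $g$. Then descend along leftmost or rightmost children to $g$. The turning node lies between $e$ and $g$ in symmetric order, so its priority is at most $M$. Apply (∗). The walk also yields $A(e)-A(g)$.

(b) Rotate $e$ upwards until its subtree contains $g$. This preserves the heap order among all other nodes. The gaps of $R$ other than $e$ now form one child subtree of $e$. Detach it and put a copy of $e$ above it as its root. Rotate both copies downwards until the heap order holds. All nodes passed have priorities in $[M-\delta,M]$ and lie on a constant number of paths, so (∗) applies.

If $e$ separated $a$ from $a'$ in a $z$-list, then by (3) the areas of the two parts sum to the old area plus $x(a)y(a')$. In the right part, the stored differences are corrected by lowering the value of its left outer gap by $x(a)y(a')$. This affects a constant number of nodes. Together with (a), it gives both areas.

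(c) First undo the correction just described. Rotate the touching gap of $R$ to the root of its tree. Rotate the touching gap of the other part upwards as long as it has a parent of priority at most $M$. Identify the two gaps. All ancestors of the resulting node have priority above $M$, and all its descendants have priority at most $M$. Rotate it downwards, always with the child of larger priority, until the heap order holds. Again (∗) bounds the number of rotations.

To change an outer priority, rotate that gap up or down. It passes only nodes of one path whose priorities lie between its old and new priority. □

Each of these operations always takes time $\mathcal O(L)$. The point of the lemma is that the cost does not depend on the rest of the list.

Between insertions we maintain two invariants. For a nonempty list with key $k$, owner $h$, first member $a$ and last member $b$:

- **(I1)** the right outer gap has priority $\ell_k(b,h)$;
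- **(I2)** the left outer gap has priority at least $\ell_k(\pi_k(a),a)$.

When the $k$-parent of $a$ changes, its $k$-coordinate moves towards $k(a)$. So (I2) persists without any work as long as $a$ remains first.

### 5.3 Finding the Runs

A *traversal* of a regular run is the walk of Lemma 6(a) from its cut, across the run, to the end of the list.

**Lemma 7.** *Given $D$ and the parents of $p$, all runs can be found, with their owners and in their order in the new lists. The time is $\mathcal O(\kappa L)$ plus that of a constant number of traversals of each regular run.*

*Proof.* No list is changed during the search. First find the three lists of every dead point, and record the point in a temporary search tree at each of their headers. This costs $\mathcal O(|D|L)$. We describe the search for the runs of $\Lambda_z(p)$, which alternates two steps.

*Step A: the preceding entry.* Let $q$ be an entry of the extended new list other than the first. By Lemma 1(a), the preceding entry has the largest $x$ among the points with $z>z(p)$ and $y>y(q)$, and all these points have $x<x(q)$. Apply Lemma 1(a) to the old extended $y$-list of $q$, along which $z$ increases and $x$ decreases. It shows that the wanted entry is the first member of $\Lambda_y(q)$ with $z>z(p)$, or $\pi_x(q)$ if there is none.

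We therefore search $\Lambda_y(q)$, which takes constant time if it is empty. If $\pi_x(q)$ is needed and $q$ is not a sentinel, we walk in the $x$-list containing $q$. The walk leads from the gap on the larger-$y$ side of $q$ to the end with largest $y$, where we read the owner.

*Step B: the other end of a run.* Let $a$ be the last member of a run. Walk from the gap after $a$ to the left outer gap, and read the owner and the first member of the list. If the list has no dead point and this member has $y<y(p)$, the run begins there. Otherwise it begins at the later of two positions: the first member with $y<y(p)$, and the member following the last dead point before $a$, if there is one. Both are found by searching.

Start with the last entry $q=\pi_y(p)$ and alternate A and B. By Lemma 3(a), this lists the runs from right to left. Stop on reaching $\pi_x(p)$, or after finding a run $R^*$ whose owner $h^*$ exceeds $p$ in $y$. In the second case, perform the mirror image of the procedure, with $x$ and $y$ exchanged. It starts at $\pi_x(p)$ and lists the remaining runs from left to right until it reaches $R^*$.

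By Lemma 3(b), the owner of a regular run with axis $x$ exceeds $p$ in $y$. So the first pass meets no such run, except possibly $R^*$.

The second pass meets no regular run with axis $y$. Suppose it did. Let $a$ be a member of that run and $h$ its owner, and let $a^*\in R^*$. Then $x(a)<x(a^*)$ and $y(a)>y(a^*)$. Since $x(h)>x(p)$, the point $h$ exceeds $a^*$ in $x$ and $y$. Since $y(h^*)>y(p)$, the point $h^*$ exceeds $a$ in $x$ and $y$. The definition of parents forces $h=h^*$. But a regular run is the only run of its list.

Each step costs $\mathcal O(L)$. We use this bound for the initial steps, for $R^*$, for irregular runs, and for the first run of each chain. Any other run of the first pass is a run $R_i$, $i\ge2$, of a chain with axis $y$. For it, Step B is a traversal of $R_i$. The following Step A starts at $u_i$. By Lemma 2, applied to the cut of $R_{i-1}$, the list $\Lambda_y(u_i)$ is empty. The walk in that step is a traversal of $R_{i-1}$. The second pass is symmetric. □

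### 5.4 The Insertion Algorithm and Its Amortized Cost

> **Algorithm** INSERT
>
> **Input:** the point $p$, its three parents, and the set $D$.
>
> **Output:** the new volume.
>
> 1. Find all runs by Lemma 7.
> 2. Split each regular run from its list. If it was a final part, restore (I1) for the remainder.
> 3. Remove each irregular run and each dead point by a constant number of splits, priority changes and joins.
> 4. For each new list of $p$, give the touching outer gaps of its runs the priorities of the links that they will become. Join the runs from left to right, using Lemma 6(c) with the appended run as $R$.
> 5. Insert $p$ into the lists of its three parents.
> 6. In each nonempty list built or changed in Steps 3–5, give the left outer gap priority $L$ and restore (I1).
> 7. Update (4).

For Step 7, we subtract the terms of the dead points and of the affected lists and their cyclic triples before the lists change. Afterwards we add the term of $p$ and the new terms of these lists. Each triple is counted once. This takes constant time per run and per dead point, plus a constant.

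Section 4.3 shows that the resulting lists are correct. Only (I2) in Step 2 needs a comment. Suppose that an initial part of a $z$-list is split off at the cut $a,b$. The new left outer gap has priority $\ell_x(a,b)$. The $x$-parent of $b$ becomes $p$, and $x(a)<x(p)<x(b)$. So (I2) holds.

**Theorem 1.** *Consider $n$ points in three dimensions with known ranks, inserted in an order in which none is dominated by an earlier one. Suppose that each point comes with its three parents at the time of insertion and its set $D$. Then the volumes after all $n$ insertions can be computed deterministically in total time $\mathcal O(n\log n)$.*

*Proof.* We use the potential $\Phi=\Phi_1+\Phi_2$, where

$$\Phi_1=\sum_{\text{links}}\big(L-\ell_{\rm axis}\big),\qquad
\Phi_2=2\sum_{\substack{\text{links with}\\ \text{axis}\ne\text{key}}}\ell_{\rm key}\;+\sum_{\substack{\text{nonempty}\\ \text{lists}}}(\text{left outer priority}).$$

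Here $\ell_{\rm axis}$ and $\ell_{\rm key}$ are the levels of the two points of a link in its axis and in the key of its list. The potential starts at zero and is never negative. We show that an insertion takes time at most a constant times

$$C\kappa L+\Phi_{\rm before}-\Phi_{\rm after},\tag{7}$$

for an absolute constant $C$. The theorem then follows from Lemma 3(c).

*Changes outside chains.* Links inside runs keep their contributions. To a chain of $s$ runs we attribute its $s$ cuts, its $s-1$ new links from Lemma 4, and the changes of left outer priorities caused by its runs in Step 2. The number of other new links between runs is at most the number of irregular runs plus the number of chains. All remaining changes come from Steps 3, 5 and 6. Hence the changes not attributed to chains alter $\Phi$ by $\mathcal O(\kappa L)$. The work not spent on regular runs is also $\mathcal O(\kappa L)$.

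Each regular run needs a constant number of traversals, splits, joins and priority changes. By Lemma 6, these cost $\mathcal O(1+\delta)$ if one interval of length $\delta$ contains:

- the old and new priorities of the two gaps bounding the run;
- the new priority of the outer gap left behind;
- an upper bound for the priorities inside the run.

Fix a chain $R_1,\dots,R_s$. The data structure is invariant under cyclic permutations of the coordinates, so we may assume that its axis is $y$. Its runs in $x$-lists are final parts, with key $y$. Its runs in $z$-lists are initial parts, with key $x$. We allow $\mathcal O(L)$ for each of $R_1,R_2,R_s$, and bound the cost of $R_i$ for $3\le i<s$.

*Final parts.* Put

$$\alpha_i=\ell_y(v_i,u_{i+1})\quad(1\le i\le s),$$

$$\beta_i=\ell_y(v_{i-1},u_{i+1}),\qquad\varepsilon_i=2\beta_i-\alpha_{i-1}-\alpha_i\quad(2\le i\le s).$$

By (5) and (6), $\beta_i$ is at least both $\alpha_{i-1}$ and $\alpha_i$, and it exceeds one of them. So $\varepsilon_i\ge1$. The cuts of the chain have axis levels $\alpha_i$, and its new links have axis levels $\beta_i$. The chain therefore lowers $\Phi_1$ by at least

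$$\sum_{i=2}^s(\beta_i-\alpha_i)=\frac12\sum_{i=2}^s\varepsilon_i+\frac{\alpha_1-\alpha_s}{2}\ \ge\ \frac12\sum_{i=2}^s\varepsilon_i-L.\tag{8}$$

Let $R_i$ be a final part. Its cut has priority $\alpha_i$. Its owner is $v_{i-1}$, so by (I1) its right outer gap has priority $\alpha_{i-1}$. Its inner priorities are at most $\beta_i$, and the outer gap left behind gets priority $\beta_i$. By Lemma 4, its new bounding priorities are $\beta_{i+1}$ and $\beta_{i-1}$. These five numbers lie in an interval of length at most $\varepsilon_{i-1}+\varepsilon_i+\varepsilon_{i+1}$.

Thus, up to $\mathcal O(L)$, the decrease (8) pays for all final parts. Since $\varepsilon_i\ge1$, it also pays a constant for every run of the chain.

*Initial parts.* Let $J$ be the set of indices $i\le s$ for which $R_i$ lies in a $z$-list. For $i\in J$, let $\sigma_i$ be the old priority of its left outer gap, and put

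$$\gamma_i=\ell_x(v_i,u_{i+1}),\qquad \rho_i=\ell_x(v_i,p),\qquad \eta_i=\ell_x(v_i,u_{i+2}),$$

the last only for $i<s$. In $\Phi_2$, removing the cut subtracts $2\gamma_i$, the left outer priority changes from $\sigma_i$ to $\gamma_i$, and the new link adds $2\eta_i$. Final parts do not affect $\Phi_2$. The chain therefore lowers $\Phi_2$ by

$$\sum_{i\in J}(\gamma_i+\sigma_i)-2\sum_{i\in J,\,i<s}\eta_i\ \ge\ \sum_{i\in J,\,i<s}(\gamma_i-\eta_i)+\sum_{i\in J,\,i\ge3}(\sigma_i-\eta_{i-2})-L.\tag{9}$$

For $i\in J$ with $i<s$ we have

$$x(v_i)<x(u_{i+2})<x(p)<x(u_{i+1}),$$

and hence $\eta_i\le\rho_i\le\gamma_i$. For $i\in J$ with $i\ge3$ we have $\pi_x(u_i)=v_{i-2}$, so (I2) gives $\sigma_i\ge\eta_{i-2}$. All summands on the right of (9) are therefore non-negative. Also,

$$x(v_{i-2})<x(u_i)\le x(v_i)<x(p).$$

It follows that $\rho_i\le\rho_{i-2}$ and that the inner priorities of $R_i$ are at most $\rho_{i-2}$.

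For $3\le i<s$, the old bounding priorities of $R_i$ are $\sigma_i,\gamma_i$ and the new ones are $\eta_{i-2},\eta_i$. The gap left behind keeps priority $\gamma_i$. These numbers and $\rho_{i-2}$ lie in the union of the intervals

$$[\eta_{i-2},\sigma_i],\qquad[\eta_{i-2},\gamma_{i-2}],\qquad[\rho_i,\rho_{i-2}],\qquad[\eta_i,\gamma_i].$$

Each of them meets the next. Their union is thus an interval of length at most

$$(\sigma_i-\eta_{i-2})+(\gamma_{i-2}-\eta_{i-2})+(\rho_{i-2}-\rho_i)+(\gamma_i-\eta_i).$$

Summed over $i$, the third term telescopes to at most $L$. The other terms are paid for by (9), up to $\mathcal O(L)$.

Each chain therefore has amortized cost $\mathcal O(L)$. There are $\mathcal O(\kappa)$ chains, which proves (7). □

### 5.5 Time Complexity of the Gradient

**Theorem 2.** *Let $m=4$. Suppose that $\mathbf f$ is differentiable at $\mathbf x^{(1)},\dots,\mathbf x^{(\mu)}$, that $\mathcal H$ is differentiable at $\mathbf F(\mathbf X)$, and that $\mathbf F(\mathbf X)$ and the Jacobian matrices $\mathbf f'(\mathbf x^{(i)})$ are given. In the model of Section 3.1:*

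*(a) $\nabla\mathcal H_{\mathbf F}(\mathbf X)$ can be computed exactly in expected time $\mathcal O(\mu d+\mu\log\mu)$. Every execution performs $\mathcal O(\mu d+\mu\log\mu)$ operations on real numbers.*

*(b) It can be computed deterministically in time $\mathcal O(\mu d+\mu\log\mu\log\log\mu)$.*

*(c) Every algorithm that always returns the exact gradient needs expected time $\Omega(\mu d+\mu\log\mu)$ on some input.*

*Without the term $\mu d$, these statements hold for $\nabla\mathcal H(\mathbf Y)$. For arbitrary $\mathbf Y$, including ties and dominated subvectors, the algorithms return the correct value of every partial derivative of $\mathcal H$ that exists.*

*Proof.* Sort the coordinates and compute all neighbors by Lemma 5. Apply Theorem 1 four times, with each objective in turn as the sweep coordinate. Proposition 1 gives the partial derivatives of $\mathcal H$, and (1) gives those of $\mathcal H_{\mathbf F}$. Lemma 5 works only on ranks and performs no real operations. This proves (a) and (b).

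For (c), the output size gives $\Omega(\mu d)$. Choose $\theta$ uniformly in $(0,1)^\mu$, and let $\mathbf r=0$ and $\mathbf y^{(i)}=(\theta_i,\theta_i,\theta_i,1-\theta_i)$. Almost surely the $\theta_i$ are distinct, so that $\mathcal H$ is a polynomial near $\mathbf Y$. By Proposition 1,

$$\frac{\partial\mathcal H}{\partial y_4^{(i)}}=\theta_i^3-\theta_{i'}^3,$$

where $\theta_{i'}$ is the next smaller entry of $\theta$, or $0$ if there is none. The $\mu!$ orderings give distinct tuples of polynomials. Jacobian matrices whose only nonzero entry is $\partial f_4/\partial x_1=1$ make these polynomials components of $\nabla\mathcal H_{\mathbf F}$.

Fix the random bits of an algorithm. Its real comparisons form a ternary tree, and at each leaf the output is a fixed tuple of rational functions of $\theta$. Distinct rational functions agree only on a null set. So the leaf almost surely determines the ordering of $\theta$. By the entropy bound, the expected depth is at least $\log_3(\mu!)=\Omega(\mu\log\mu)$. Averaging over the random bits completes the proof. □

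## 6 The Indicator and Its Second Derivatives

The increments also give the value of the indicator.

**Corollary 1.** *The hypervolume indicator of any $\mu$ points in four dimensions can be computed in expected time $\mathcal O(\mu\log\mu)$, with $\mathcal O(\mu\log\mu)$ real operations in the worst case. It can be computed deterministically in time $\mathcal O(\mu\log\mu\log\log\mu)$.*

*Proof.* Perform one sweep and use the formula in Proposition 1. □

The number of real operations matches the $\Omega(\mu\log\mu)$ algebraic lower bound of [3]. This closes the four-dimensional gap recorded in [9].

Newton-type methods for finding zeros of the gradient field can work with products of the Hessian and a vector. These cost no more than the gradient.

**Corollary 2.** *Let $m=4$, and suppose that in each objective the values of $\mathbf y^{(1)},\dots,\mathbf y^{(\mu)},\mathbf r$ are pairwise distinct. For any $\mathbf V\in\mathbb R^{4\mu}$, the product $\nabla^2\mathcal H(\mathbf Y)\mathbf V$ can be computed within the bounds of Corollary 1.*

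*Proof.* The ranks and the discarded points are constant near $\mathbf Y$. Once they are known, the algorithm compares no reals. It therefore performs the same additions, subtractions and multiplications throughout a neighborhood of $\mathbf Y$. Carrying with each real its derivative in direction $\mathbf V$ multiplies the cost by a constant. □

## 7 Conclusions and Outlook

For four objectives, the hypervolume gradient has expected time complexity $\Theta(\mu d+\mu\log\mu)$, the same order as for two and three. In particular, a stopping test based on the gradient can be evaluated in this time. The sweep achieves this by moving whole runs of points between parents, and by paying for each alternating chain of runs with a single logarithmic term.

The optimal running time is proved only in expectation. The deterministic bound is larger by a factor $\log\log\mu$ in its second term. This factor arises solely in Lemma 5, so a deterministic $\mathcal O(n\log n)$ algorithm for the neighbors would remove it. The algorithm has not been implemented, and its constants and floating-point behavior remain to be studied. Finally, the lists rely on the faces of a three-dimensional union being planar staircases, so five or more objectives will need further ideas.
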